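# Monotone Submodular Cost Set Cover in Polylogarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of value-oracle calls are needed to minimize a monotone submodular function on $n$ elements under $k$ explicit covering constraints. We give a randomized algorithm that solves the Lovász extension relaxation and its dual within a factor of $1+\varepsilon$, for an arbitrary nonnegative constraint matrix. For fixed $\varepsilon$, it uses $O(\log^3(nk))$ rounds and $n\,\mathrm{polylog}(nk)$ oracle calls. This yields a $(1+\varepsilon)\eta$-approximation for submodular cost set cover with maximum frequency $\eta$. For fixed $\eta$ and $\varepsilon$, a primal-dual algorithm attains the same factor in $O(\log n)$ rounds. We prove that $\Omega(\log n/\log\log n)$ rounds are necessary for any constant factor with polynomially many calls, even for vertex cover with a matroid rank cost. Without monotonicity, polynomially many rounds are necessary.

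## 1. Introduction

Let $N$ be a set of $n\ge2$ elements. A function $\rho:2^N\to\mathbf R$ is *submodular* if the marginal cost $\rho(i\mid X)=\rho(X\cup\{i\})-\rho(X)$ of each $i$ is nonincreasing in $X\subseteq N\setminus\{i\}$. It is *monotone* if all marginal costs are nonnegative.

Iwata and Nagano [14] showed that the classical frequency bound $\eta$ for set cover survives when the linear cost is replaced by a nonnegative submodular one. Koufogiannakis and Young [17] obtained the same bound for monotone costs, and Goel et al. [13] proved that the factor 2 is optimal for vertex cover. These algorithms are sequential: they use the ellipsoid method, call submodular function minimization, or satisfy constraints one at a time.

For linear costs, covering is highly parallel [16, 20, 22]. The corresponding measure for a cost given by an oracle is the number of *rounds*, where all calls in a round must be specified before any of them is answered. Logarithmically many rounds suffice for approximate monotone submodular maximization under a cardinality constraint [1, 12]. Exact minimization behaves differently: with polynomially many calls, it requires $\widetilde\Omega(n^{1/3})$ rounds [7]. Thus the subroutine underlying the combinatorial algorithms of [14] cannot be parallelized.

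We show that, for monotone costs, their approximation guarantees can nevertheless be attained in parallel up to a factor of $1+\varepsilon$. We consider the following problems.

**Submodular Cost Set Cover:**

We are given a set $U$ of size $k$ and subsets $S_i\subseteq U$ for $i\in N$, whose union is $U$. The task is to minimize $\rho(X)$ subject to $\bigcup_{i\in X}S_i=U$. We write $N_u=\{i\mid u\in S_i\}$ and $\eta=\max_u|N_u|$. Vertex cover is the case in which every $N_u$ has two elements.

**Submodular Covering Program:**

We are given a nonnegative $U\times N$ matrix $A$ with no zero row. With the Lovász extension $\widehat\rho$ and the submodular polyhedron $\mathrm P(\rho)$, the task is to solve the dual pair

$$
\begin{array}{lll}
\text{(P)}&\text{Minimize }\ \widehat\rho(x)&\text{subject to }\ Ax\ge\mathbf 1,\ x\ge0,\\
\text{(D)}&\text{Maximize }\ \sum_{u\in U}y(u)&\text{subject to }\ A^\top y\in\mathrm P(\rho),\ y\ge0.
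\end{array}
$$

For monotone costs, this includes the relaxations of set cover [14], set cover with submodular penalties [10], and submodular cost allocation [9].

Our main result (Theorem 5) solves (P) and (D) within $1+\varepsilon$ in $O(\varepsilon^{-5}\log^3(nk/\varepsilon))$ rounds for every monotone $\rho$. The number of oracle calls is nearly linear in $n$. Neither bound depends on the entries of $A$ or the values of $\rho$. This extends the parallel solvability of positive linear programs [20] to submodular costs. It gives a $(1+\varepsilon)\eta$-approximation for set cover of any frequency. It also gives an approximation scheme for linear optimization over the intersection of any number of polymatroids.

For fixed frequency, we reduce the number of rounds to $O(\log n)$ and show that this is optimal up to a factor of $\log\log n$. For vertex cover and any ratio $K$ with $\log n\le K\le n^{1/10}$, our bounds match at $\Theta(\log n/\log K)$. We do not close the $\log\log n$ gap for constant ratios, or the larger gap for general (P). All our algorithms are randomized.

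To our knowledge, no earlier algorithm gives a constant factor for monotone submodular vertex cover in polylogarithmically many oracle rounds. The closest results are the following.

- The distributed covering algorithms of Koufogiannakis and Young [18] assume that the cost is locally computable.
- Chakrabarty, Graur, Jiang, and Sidford [8] minimize an integer-valued submodular function bounded by $M$ in $\widetilde O(n^{1/3}M^{2/3})$ rounds.
- The auction algorithm of Blikstad and Tu [5] parallelizes approximate intersection of two matroids, a special case of (D).

Our main tool is a convex function within $1+\varepsilon$ of $\widehat\rho$ whose subgradient is stable, coordinate by coordinate, under small multiplicative changes of the argument. One round of calls suffices to estimate this subgradient. Smoothing by random perturbation is a standard idea [11], and gradient-stable approximations of symmetric norms appear in [15]. Exponential arrival times were used for submodular functions in [6]. Our algorithm for (P) follows the pattern of Young [22]. The primal-dual algorithm combines the maximal packings of Bar-Yehuda and Even [4] with the equal-cost increments of [17]. The lower bound nests truncated functions like those of [14, 21] in layers, in the spirit of [1, 2].

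Section 2 fixes notation, and Section 3 constructs the smooth extension. Section 4 contains the algorithms, and Section 5 the lower bounds.

## 2. Submodular Functions and Convexity

Except in Proposition 13, $\rho$ is monotone and submodular with $\rho(\emptyset)=0$. For a vector $z$, put $z(X)=\sum_{i\in X}z(i)$. The submodular polyhedron is $\mathrm P(\rho)=\{z\mid z(X)\le\rho(X)\text{ for all }X\subseteq N\}$. The Lovász extension [19] is

$$\widehat\rho(x)=\max\{\langle z,x\rangle\mid z\in\mathrm P(\rho)\}\qquad(x\ge0).$$

The maximum is attained by the *greedy vector*: order $N$ by decreasing $x(i)$, and let $z(i)$ be the marginal cost of $i$ with respect to its predecessors. The function $\widehat\rho$ is convex, monotone and positively homogeneous, and $\widehat\rho(\chi_X)=\rho(X)$. Feasible solutions of (P) and (D) satisfy $y(U)\le\langle A^\top y,x\rangle\le\widehat\rho(x)$.

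Put $c(i)=\rho(\{i\})$. Monotonicity and submodularity give

$$\max_i c(i)x(i)\le\widehat\rho(x)\le\langle c,x\rangle,\qquad c(X)\le n\rho(X).\tag{1}$$

Our algorithms spend their first round learning $c$. An element with $c(i)=0$ has no effect on the cost. We take it at a sufficiently large value and remove it, together with all constraints in which it occurs. The removed constraints receive dual value zero. Hence we assume $c>0$. All bounds below remain valid with the original values of $n$ and $k$.

**Lemma 1** (Lovász [19]). *If $f$ and $g$ are submodular and $f-g$ is monotone, then $\min\{f,g\}$ is submodular.*

In particular, $\min\{\rho,C\}$ is monotone and submodular for every constant $C>0$.

We allow real arithmetic and sampling from the exponential distribution. "With high probability" means with probability at least $1-1/(nk)$.

## 3. A Smooth Extension

Fix $p\ge2$ and put $\kappa=\exp((\ln n+2)/p)$. Let $E_i$, $i\in N$, be independent exponential random variables of mean one, and let $\xi(i)=E_i^{-1/p}$. Writing $\circ$ for the coordinatewise product, define

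$$\Psi(x)=\mathbf E\,\widehat\rho(\xi\circ x).$$

For $x>0$, the coordinates of $\xi\circ x$ are almost surely distinct. Let $z$ be their greedy vector, and define $a_x=\mathbf E[\xi\circ z]$.

### 3.1 Stability

Say that $j$ *arrives* at time $E_j/x(j)^p$. The order of arrival is exactly the greedy order for $\xi\circ x$. Let $X_t$ be the set of elements that have arrived by time $t$.

Given $E_i=s$, the predecessors of $i$ are the other elements that arrive before time $s/x(i)^p$. The density $e^{-s}$ of $E_i$ is also the probability that $i\notin X_{s/x(i)^p}$. Since $\rho(i\mid X)=0$ for $i\in X$, we obtain

$$
a_x(i)=\int_0^\infty s^{-1/p}\,\mathbf E\,\rho(i\mid X_{s/x(i)^p})\,ds
=x(i)^{p-1}\int_0^\infty t^{-1/p}\,\mathbf E\,\rho(i\mid X_t)\,dt.\tag{2}
$$

**Lemma 2.** *Let $x>0$ and $x'\ge0$.*

(a) *We have $\widehat\rho(x')\le\Psi(x')\le\kappa\widehat\rho(x')$.*

(b) *We have $\langle a_x,x\rangle=\Psi(x)$ and $\langle a_x,x'\rangle\le\Psi(x')$. In particular, $a_x\in\kappa\mathrm P(\rho)$.*

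(c) *If $x\le x'\le(1+\alpha)x$, then $\Psi(x')-\Psi(x)\le(1+\alpha)^{p-1}\langle a_x,x'-x\rangle$.*

(d) *If $0<x^0\le x^1\le\dots\le x^r\le b\mathbf 1$, then for every $O\subseteq N$,*

$$\sum_{t<r}\sum_{i\in O}a_{x^t}(i)\bigl(x^{t+1}(i)-x^t(i)\bigr)\le\kappa b\rho(O).$$

*Proof.* (a) We have $\mathbf E\,\xi(i)=\Gamma(1-1/p)$, which lies between $1$ and $(1-1/p)^{-1}\le e^{2/p}$. Jensen's inequality and monotonicity give the lower bound. Since $\min_iE_i$ is exponential with mean $1/n$, we have $\mathbf E\max_i\xi(i)=n^{1/p}\Gamma(1-1/p)\le\kappa$. The upper bound follows from $\widehat\rho(\xi\circ x')\le\widehat\rho(x')\max_i\xi(i)$.

(b) Take expectations in $\langle z,\xi\circ x\rangle=\widehat\rho(\xi\circ x)$ and $\langle z,\xi\circ x'\rangle\le\widehat\rho(\xi\circ x')$. For the last assertion, put $x'=\chi_X$ and use (a).

(c) Increasing $x$ enlarges every $X_t$, so the last integral in (2) cannot increase. Hence $a_{x'}\le(1+\alpha)^{p-1}a_x$. By (b), $\Psi(x')-\Psi(x)\le\langle a_{x'},x'-x\rangle$, and the claim follows.

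(d) Define $\Psi^O$ and $a^O_x$ from the function $X\mapsto\rho(X\cap O)$. By (2) and submodularity, $a^O_x(i)\ge a_x(i)$ for $i\in O$, while $a^O_x$ vanishes outside $O$. By (b), the $t$-th inner sum is at most $\Psi^O(x^{t+1})-\Psi^O(x^t)$. The total is at most $\Psi^O(x^r)\le\kappa b\rho(O)$. □

### 3.2 Estimation in one round

Call a positive vector $\tilde a$ an *$\varepsilon$-estimate at $x$* if

$$a_x\le\tilde a\le e^\varepsilon a_x+(\varepsilon/n)c.$$

By (1) and Lemma 2(b), such a vector satisfies

$$\tilde a\in e^{2\varepsilon}\kappa\,\mathrm P(\rho).\tag{3}$$

Sampling $\xi\circ z$ directly is inefficient, because $z(i)$ may be nonzero only on the rare event that $i$ arrives early. The integral in (2) avoids this difficulty.

**Lemma 3.** *Let $x>0$, $0<\varepsilon\le1$ and $0<\gamma\le1/2$. One round of $O(n\varepsilon^{-3}\log^2(n/(\varepsilon\gamma)))$ calls produces a positive vector that is an $\varepsilon$-estimate at $x$ with probability at least $1-\gamma$.*

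*Proof.* Fix $i$, and put $\beta=1-1/p$. For $v\ge0$, define

$$t(v)=(\beta v)^{1/\beta}/x(i)^p,\qquad m(v)=\rho(i\mid X_{t(v)}),\qquad Z=\int_0^\infty m(v)\,dv.$$

Substituting $v=s^\beta/\beta$ in (2) gives $\mathbf EZ=a_x(i)$. The function $m$ is nonincreasing, right-continuous and bounded by $c(i)$. It vanishes once $i$ has arrived, and in particular for $v\ge2\max\{1,E_i\}$.

We first bound the variance of $Z$. For $\mu\ge0$, let $W_\mu$ be the length of the interval $\{v\mid m(v)>\mu\}$, so that $Z=\int_0^{c(i)}W_\mu\,d\mu$. The set $X_{t+t'}$ is distributed as the union of independent copies of $X_t$ and $X_{t'}$. If the marginal cost of $i$ exceeds $\mu$ on this union, it does so on both copies. Since $t(v+v')\ge t(v)+t(v')$, it follows that

$$\Pr(W_\mu>v+v')\le\Pr(W_\mu>v)\Pr(W_\mu>v').$$

This is the "new better than used" property of reliability theory [3]. Integrating over $v,v'\ge0$ gives $\mathbf EW_\mu^2\le2(\mathbf EW_\mu)^2$. By Minkowski's inequality,

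$$(\mathbf EZ^2)^{1/2}\le\int_0^{c(i)}(\mathbf EW_\mu^2)^{1/2}d\mu\le\sqrt2\,\mathbf EZ.$$

Put $\delta=\varepsilon/5$. By Chebyshev's inequality, the mean of $\lceil4/\delta^2\rceil$ copies of $Z$ lies in $(1\pm\delta)a_x(i)$ with probability at least $3/4$. The median of $O(\log(n/\gamma))$ such means lies there with probability at least $1-\gamma/(2n)$. Let $H$ be the total number of copies. We use the same $H$ samples of $(E_j)_{j\in N}$ for every $i$.

It remains to discretize the integral. Put $v_j=(\delta/n)(1+\delta)^j$, and let $J$ be the first index with $v_J\ge2\ln(2nH/\gamma)$. With probability at least $1-\gamma/2$, every sampled exponential variable is at most $\ln(2nH/\gamma)$. Then $m(v_J)=0$ for every element and every sample. In this case,

$$Z'=v_0c(i)+\sum_{j=0}^{J-1}(v_{j+1}-v_j)m(v_j)$$

satisfies $Z\le Z'\le(1+\delta)Z+(\delta/n)c(i)$. The upper bound uses $(v_{j+1}-v_j)m(v_j)\le(1+\delta)\int_{v_{j-1}}^{v_j}m(v)\,dv$.

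Let $\tilde a(i)$ be the median of the means of $Z'$, divided by $1-\delta$. Except with probability $\gamma$, we have for all $i$

$$a_x(i)\le\tilde a(i)\le\frac{(1+\delta)^2a_x(i)+(\delta/n)c(i)}{1-\delta}\le e^\varepsilon a_x(i)+\frac\varepsilon n c(i).$$

All $2nHJ$ calls are determined by $x$ and the samples, so they fit in one round. □

In each algorithm below, we take $\gamma$ to be $1/(nk)$ divided by an upper bound on the number of estimates. The analyses assume that all estimates are correct, which then holds with high probability.

## 4. The Submodular Cost Set Cover Problem

### 4.1 Solving the relaxation

Let $0<\varepsilon\le1/10$, and put

$$p=\frac{\ln(nk)+2}{\varepsilon},\qquad\alpha=\frac\varepsilon p,\qquad R=\left\lceil\frac{\ln(2n/\varepsilon)}{\ln(1+\alpha)}\right\rceil,\qquad B=\lceil R/\varepsilon\rceil.$$

Then $\kappa\le e^\varepsilon$ and $(1+\alpha)^p\le e^\varepsilon$. Given a target $\lambda>0$, the following procedure finds a solution of value about $\lambda$ for one of (P) and (D).

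**Procedure for the target $\lambda$**

**Step 0:** Put $x(i):=\varepsilon\lambda/(nc(i))$ for $i\in N$.

**Step 1:** Perform a block of $B$ iterations of (1-1) to (1-3).

- **(1-1)** If $Ax\ge\mathbf 1$, return $x$.
- **(1-2)** Put $y(u):=e^{-p(Ax)(u)}$ if $(Ax)(u)<1$, and $y(u):=0$ otherwise. Put $Y:=y(U)$.
- **(1-3)** Compute an $\varepsilon$-estimate $\tilde a$ at $x$. Multiply $x(i)$ by $1+\alpha$ for every $i$ with $\tilde a(i)\le\lambda(A^\top y)(i)/Y$.

**Step 2:** Let $Y_0$ be the first value of $Y$ in this block. If $Y\ge e^{-\varepsilon}Y_0$, return $y^*:=e^{-6\varepsilon}\lambda y/Y$. Otherwise go to Step 1.

**Lemma 4.** *The procedure stops after $O(\varepsilon^{-5}\log^3(nk/\varepsilon))$ iterations. It returns either a feasible solution of* (P) *with $\widehat\rho(x)\le e^{5\varepsilon}\lambda$, or a feasible solution of* (D) *with value $e^{-6\varepsilon}\lambda$.*

*Proof.* The vector $y$ never increases, and every computed value of $Y$ lies in $(e^{-p},k]$. Each block except the last decreases $\ln Y$ by more than $\varepsilon$. Hence there are $O(p/\varepsilon)$ blocks, which gives the iteration bound.

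Next we bound the cost. Let $\Delta$ be the increment of $x$ in one iteration, and put $g=\langle y,A\Delta\rangle/Y$. Lemma 2(c) and the rule in (1-3) give

$$\Psi(x+\Delta)-\Psi(x)\le e^\varepsilon\langle\tilde a,\Delta\rangle\le e^\varepsilon\lambda g.$$

If $y(u)>0$, then $(A\Delta)(u)\le\alpha$, so $g\le\alpha$. Since $p\alpha=\varepsilon$ and $e^{-v}\le1-e^{-\varepsilon}v$ on $[0,\varepsilon]$, the next value of $Y$ is at most $Y\exp(-e^{-\varepsilon}pg)$. Thus the sum of $g$ over all updates but the last is at most $e^\varepsilon(p+\ln k)/p\le e^{2\varepsilon}$. The sum over all updates is at most $e^{2\varepsilon}+\alpha\le e^{3\varepsilon}$.

Initially $\Psi(x)\le\kappa\varepsilon\lambda$ by (1). Therefore, throughout the procedure,

$$\widehat\rho(x)\le\Psi(x)\le(\varepsilon e^\varepsilon+e^{4\varepsilon})\lambda\le e^{5\varepsilon}\lambda.$$

This proves the assertion for (P). By (1), it also gives $c(i)x(i)\le2\lambda$, so each coordinate is raised at most $R$ times.

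Suppose now that the procedure stops in Step 2. Use superscripts $t$ for the iterations of the last block, and let $y,Y$ be the final values. Each $i$ is left unchanged in at least $(1-\varepsilon)B$ of these iterations. In each such iteration,

$$\tilde a^t(i)>\lambda(A^\top y^t)(i)/Y^t\ge e^{-\varepsilon}\lambda(A^\top y)(i)/Y,$$

because $y^t\ge y$ and $Y^t\le Y_0\le e^\varepsilon Y$. Hence the average $\bar a$ of the vectors $\tilde a^t$ satisfies

$$\bar a\ge(1-\varepsilon)e^{-\varepsilon}\lambda A^\top y/Y\ge e^{-3\varepsilon}\lambda A^\top y/Y.$$

By (3), $e^{-3\varepsilon}\bar a\in\mathrm P(\rho)$. Since $A^\top y^*\le e^{-3\varepsilon}\bar a$, the vector $y^*$ is feasible for (D). □

**Theorem 5.** *Let $\rho$ be monotone submodular and $0<\varepsilon\le1$. With high probability, one can find feasible solutions $x$ of* (P) *and $y$ of* (D) *with*

$$\widehat\rho(x)\le(1+\varepsilon)\,y(U),$$

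*using $O(\varepsilon^{-5}\log^3(nk/\varepsilon))$ rounds and $n\,\mathrm{poly}(\log(nk)/\varepsilon)$ oracle calls.*

*Proof.* First let $\varepsilon\le1/10$. Put

$$\tau=\max_{u\in U}\ \min_{i:A(u,i)>0}\frac{c(i)}{A(u,i)}.$$

For a feasible $x$, every row has a term $A(u,i)x(i)\ge1/n$. Also, the vector $x(i)=\tau/c(i)$ is feasible. By (1), the optimum of (P) therefore lies in $[\tau/n,n\tau]$.

Run the procedure simultaneously for the targets $\lambda_j=e^{j\varepsilon}\tau/(2n)$, from $j=0$ up to the first target that is at least $2n\tau$. There are $O(\varepsilon^{-1}\log n)$ targets. By Lemma 4 and weak duality, the smallest target yields a dual solution and the largest yields a primal solution. Hence some $\lambda_j$ yields a dual solution while $\lambda_{j+1}$ yields a primal one. Their values differ by a factor of at most $e^{12\varepsilon}$.

Replacing $\varepsilon$ by $\varepsilon/24$ gives the stated accuracy. Lemmas 3 and 4 give the bounds on rounds and calls. □

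The computation between rounds also parallelizes. It consists of sorting, searching, averaging, and multiplication by $A$ and $A^\top$. Each queried set is a prefix of an arrival order together with at most one further element.

### 4.2 A rounding algorithm

**Corollary 6.** *For a monotone submodular cost and any frequency $\eta$, a $(1+\varepsilon)\eta$-approximate set cover can be found with high probability within the bounds of Theorem 5.*

*Proof.* Apply Theorem 5 to the incidence matrix. As in [14], put $T=\{i\mid x(i)\ge1/\eta\}$, which is a set cover. For any set cover $O$, we have $\rho(T)\le\widehat\rho(\eta x)\le(1+\varepsilon)\eta\,y(U)\le(1+\varepsilon)\eta\rho(O)$. □

The dual solution has an application of its own.

**Corollary 7.** *Let $\rho_1,\dots,\rho_m$ be monotone submodular functions on a set $U$ of size $k\ge2$, vanishing on $\emptyset$, and let $w>0$. With high probability, the problem*

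$$\max\{\langle w,v\rangle\mid v\ge0,\ v\in\mathrm P(\rho_1)\cap\dots\cap\mathrm P(\rho_m)\}$$

*can be solved within $1+\varepsilon$ in $O(\varepsilon^{-5}\log^3(mk/\varepsilon))$ rounds with $mk\,\mathrm{poly}(\log(mk)/\varepsilon)$ calls.*

*Proof.* Let $N=U\times\{1,\dots,m\}$, and let $\rho$ be the direct sum of the $\rho_l$. Put $A(u,(u,l))=1/w(u)$, with all other entries zero. The substitution $y(u)=w(u)v(u)$ turns the problem into (D). The algorithm uses only marginal costs, and each of these involves a single $\rho_l$. □

### 4.3 A primal-dual algorithm

For small frequency, we can save rounds by not solving the relaxation. The next algorithm has parameters $p\ge2$, $\alpha>0$, $0<\theta<1$ and $0<\varepsilon\le1$.

**Primal-dual algorithm**

**Step 0:** Put $x:=\theta\mathbf 1$.

**Step 1:** Repeat (1-1) to (1-3) until $T=\{i\mid x(i)\ge1\}$ is a set cover.

- **(1-1)** Compute an $\varepsilon$-estimate $\tilde a$ at $x$.
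- **(1-2)** Find a maximal $y\ge0$, supported on the elements not covered by $T$, such that $y(S_i)\le\alpha\tilde a(i)x(i)$ for all $i$.
- **(1-3)** Put $x(i):=x(i)+y(S_i)/\tilde a(i)$ for all $i$.

**Step 2:** Return $T$.

Step (1-2) takes one greedy pass through the constraints and makes no oracle calls.

**Lemma 8.** *The algorithm stops after at most $\eta\lceil\ln(1/\theta)/\ln(1+\alpha)\rceil$ iterations. For every set cover $O$, its output satisfies*

$$\rho(T)\le\kappa\theta\rho(N)+e^{2\varepsilon}\kappa(1+\alpha)^p\eta\rho(O).$$

*Proof.* While $u$ is uncovered, maximality of $y$ makes the constraint of some $i\in N_u$ tight. That coordinate is multiplied by $1+\alpha$. Since $|N_u|\le\eta$, the iteration bound follows. A coordinate changes only while it is below one, so $x\le(1+\alpha)\mathbf 1$ throughout.

Let $Y$ be the sum of $y(U)$ over all iterations. The increment $\Delta$ of one iteration satisfies $\langle a_x,\Delta\rangle\le\langle\tilde a,\Delta\rangle=\sum_iy(S_i)\le\eta\,y(U)$. Thus Lemma 2(a) and (c) give, for the final $x$,

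$$\rho(T)\le\Psi(x)\le\kappa\theta\rho(N)+(1+\alpha)^{p-1}\eta Y.$$

Since $O$ is a cover, each iteration satisfies $y(U)\le\sum_{i\in O}y(S_i)=\sum_{i\in O}\tilde a(i)\Delta(i)$. Summing and using Lemma 2(d) and (1), we obtain

$$Y\le e^\varepsilon\kappa(1+\alpha)\rho(O)+\frac\varepsilon n(1+\alpha)c(O)\le e^{2\varepsilon}\kappa(1+\alpha)\rho(O).$$

Combining the two inequalities proves the lemma. □

The term $\kappa\theta\rho(N)$ appears to require a very small initial value $\theta$. Truncating the cost removes this requirement.

**Theorem 9.** *For a monotone submodular cost, the following can be found with high probability in polynomial time:*

(i) *a $(1+\varepsilon)\eta$-approximate set cover in $O(\eta\varepsilon^{-2}\log(1/\varepsilon)\log n)$ rounds, for $0<\varepsilon\le1/2$;*

(ii) *a $K\eta$-approximate set cover in $O(\eta\log n/\log K)$ rounds, for $2\le K\le n$.*

*The numbers of calls are $\eta n\,\mathrm{poly}(\log(nk)/\varepsilon)$ and $\eta n\,\mathrm{polylog}(nk)$, respectively.*

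*Proof.* Put $h=\frac14\ln(1+\varepsilon)$ in case (i), and $h=\frac14\ln K$ in case (ii). Use estimates of accuracy $\frac12\min\{h,1\}$, and set

$$p=\frac{\ln n+2}{h},\qquad1+\alpha=e^{h/p},\qquad\theta=\frac{e^{-h}-e^{-2h}}4.$$

Then $p\ge2$ and $\kappa=(1+\alpha)^p=e^h$. By Lemma 8, the number of iterations is

$$O\bigl(\eta\,h^{-2}(h+\log(2+1/h))\log n\bigr),$$

which gives both round bounds.

Let $\mathrm{OPT}$ be the optimal value and $\tau=\max_u\min_{i\in N_u}c(i)$. Then $\tau\le\mathrm{OPT}\le n\tau$. For each $\lambda=2^j\tau$ with $0\le j\le\lceil\log_2n\rceil$, run the algorithm on

$$\rho'=\min\{\rho,C\},\qquad C=2e^{4h}\eta\lambda.$$

These runs proceed simultaneously. One last round selects the cheapest output under $\rho$.

One of the runs has $\mathrm{OPT}\le\lambda<2\,\mathrm{OPT}$. For this run, Lemma 8 gives

$$\rho'(T)\le(4\theta e^{5h}+e^{3h})\eta\,\mathrm{OPT}=e^{4h}\eta\,\mathrm{OPT}<C.$$

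Hence $\rho(T)=\rho'(T)$, and the approximation guarantee follows. Lemma 3 bounds the number of calls. □

## 5. The Submodular Vertex Cover Problem

We now prove lower bounds on the number of rounds. The main one holds when the graph is a perfect matching, and it allows unlimited computation between rounds.

**Theorem 10.** *Let $K,r,s$ be positive integers, and let $n\ge s(64K(r+1))^{r+1}$ be even. Consider vertex cover on a perfect matching with $n$ vertices. For every randomized algorithm using $r$ rounds and $Q$ calls, there is a matroid rank cost on which it finds a $K$-approximate cover with probability at most $(Q+2)e^{-s/12}$.*

Take $s=\lceil\sqrt n\rceil$. It follows that a $K$-approximation with constant success probability and at most $e^{\sqrt n/20}$ calls requires

$$r+1=\Omega\!\left(\frac{\log n}{\log(K\log n)}\right).$$

For constant $K$, this is $\Omega(\log n/\log\log n)$. For $\log n\le K\le n^{1/10}$, it matches Theorem 9(ii) up to a constant factor.

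### A random matroid

Put $t=2K(r+1)s$ and $\pi=s/(32t)$. Independently give each edge a *level* in $\{1,2,\dots\}$ with $\Pr(\text{level}>j)=\pi^j$, and declare one of its two ends *bad* uniformly at random. Let $V_j$ be the set of ends of edges of level at least $j$. Let $B_j$ be the set of bad ends of edges of level exactly $j$.

Starting from $\rho_{r+2}=0$, define for $j=r+1,\dots,1$

$$\rho_j(X)=\min\bigl\{|X\cap V_j|,\ \ s+|X\cap B_j|+\rho_{j+1}(X),\ \ t\bigr\}.\tag{4}$$

The cost function is $\rho=\rho_1$.

**Lemma 11.** *The function $\rho$ is a matroid rank function. Some vertex cover has cost at most $(r+1)s$, and every $X$ with $|X\cap B_{r+1}|\ge t$ has cost $t$.*

*Proof.* Suppose that $\rho_{j+1}$ is a matroid rank function depending only on $X\cap V_{j+1}$. The sets $B_j$ and $V_{j+1}$ are disjoint subsets of $V_j$. Hence the second term of (4) is submodular, with marginal costs in $\{0,1\}$ that vanish outside $V_j$. The first term minus the second is therefore monotone. Two applications of Lemma 1 show that $\rho_j$ is submodular. It vanishes on $\emptyset$, depends only on $X\cap V_j$, and has marginal costs in $\{0,1\}$. This completes the induction.

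The vertices that are not bad form a cover $O$, and $\rho_j(O)\le s+\rho_{j+1}(O)$ for all $j$. Finally, $|X\cap B_{r+1}|\ge t$ gives $\rho_{r+1}(X)=t$, and then (4) gives $\rho_j(X)=t$ for every smaller $j$. □

### The information in one round

Let $\mathcal H_j$ record which edges have level at most $j$, together with their levels and bad ends. Call $X$ *$j$-safe* if $|X\cap V_{j+1}|\le s$ or $|X\cap B_j|\ge t$. For $j\le r$, a $j$-safe set satisfies

$$\rho_j(X)=\min\bigl\{|X\cap V_j|,\ \ s+|X\cap B_j|+\min\{s,|X\cap V_{j+1}|\},\ \ t\bigr\}.\tag{5}$$

Indeed, in the first case $\rho_{j+1}(X)=|X\cap V_{j+1}|$, and in the second case both sides equal $t$. Let $\rho^{(j)}$ be the function obtained by using (5) at level $j$ and (4) at levels $j-1,\dots,1$. It is determined by $\mathcal H_j$, and it agrees with $\rho$ on all $j$-safe sets.

**Lemma 12.** *Condition on $\mathcal H_{j-1}$ and fix a set $X$. Then $X$ is $j$-safe with probability at least $1-e^{-s/12}$. If $X$ meets at least $8t$ edges of level at least $j$, then $\Pr(|X\cap B_j|<t)\le e^{-t/4}$.*

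*Proof.* Let $d$ be the number of edges of level at least $j$ that meet $X$. Each of them independently contributes to $X\cap B_j$ with probability at least $(1-\pi)/2\ge1/4$. If $d\ge8t$, the mean of $|X\cap B_j|$ is at least $2t$. The Chernoff bound then gives the second assertion, which implies the first in this case.

If $d<8t$, the number of these edges with level above $j$ is binomial with mean at most $8t\pi=s/4$. By the Chernoff bound, it exceeds $s/2$ with probability at most $e^{-s/12}$. Otherwise $|X\cap V_{j+1}|\le s$. □

### Proof of the lower bound

PROOF OF THEOREM 10: By averaging, it suffices to consider a deterministic algorithm and the random cost $\rho$. Simulate the algorithm, answering round $j$ with $\rho^{(j)}$. The calls in round $j$ of the simulation are determined by $\mathcal H_{j-1}$. By Lemma 12, every call is safe for its round except with probability $Qe^{-s/12}$. When all calls are safe, the simulation coincides with the true run.

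The simulated output $X$ is determined by $\mathcal H_r$. The number of edges of level above $r$ is binomial with mean $n\pi^r/2\ge16t$, so it is at least $8t$ except with probability $e^{-2t}$. If $X$ is a cover, it meets all these edges. Lemma 12 then gives $|X\cap B_{r+1}|\ge t$ except with probability $e^{-t/4}$.

In that event, Lemma 11 gives $\rho(X)=t>K(r+1)s$, so $X$ is not $K$-approximate. The three exceptional probabilities sum to at most $(Q+2)e^{-s/12}$. □

### Nonmonotone costs

The algorithms of [14] need only nonnegativity of the cost. For parallel algorithms, monotonicity cannot be dropped. We use the following theorem of Chakrabarty, Chen, and Khanna [7]: minimizing a submodular function $f:2^V\to\{-|V|,\dots,|V|\}$ with success probability $2/3$ and polynomially many calls requires $\widetilde\Omega(|V|^{1/3})$ rounds.

**Proposition 13.** *For nonnegative submodular costs, any algorithm that approximates vertex cover within a finite factor, with probability $2/3$ and polynomially many calls, requires $\widetilde\Omega(n^{1/3})$ rounds.*

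*Proof.* Given $f$ as above, add two vertices to $V$ and join them by the only edge of the graph. For each integer $b$ with $|b|\le|V|$, put $\rho_b(X)=f(X\cap V)-b$ for $X\ne\emptyset$, and $\rho_b(\emptyset)=0$.

For $b=\min f$, this function is nonnegative. It is also submodular, since lowering the value at $\emptyset$ preserves submodularity. Its minimum cover cost is zero, so any finite-factor approximation yields a minimizer of $f$.

Run the algorithm for all $b$ simultaneously, stopping any run that exceeds its bounds on rounds or calls. Compare the outputs under $f$ in one more round. This minimizes $f$ with polynomially many calls, so the lower bound of [7] applies. □
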